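# Harmonically confined Riesz gas with −2 < k < −1 at a hard wall: metastable densities, relaxation times and the size of the condensate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ particles in a harmonic trap, bounded on one side by a hard wall, with pair potential $-|x|^{-k}$ and $-2<k<-1$. The wall is close enough to compress the gas. Kethepalli et al. proposed a density made of a delta peak at the wall, a hole and an extended bulk. We show that, whenever it has a bulk, this profile is not the equilibrium. It is the end point of a continuum of explicit stationary profiles, and we determine on which time scales these are observed.

For overdamped Langevin dynamics, let $N\to\infty$ and $\theta=\beta N^{2/(k+2)}\to\infty$. At time $e^{\lambda\theta}$, with $\lambda>0$, the density from any initial state with bounded scaled second moment lies on an explicit arc of this continuum. If the gas starts at a profile with a positive barrier, we identify its limiting density for every $\lambda>0$. This gives the exact exponent of the equilibration time. The profile of Kethepalli et al. is recovered by compressing the gas in small steps, waiting $e^{\lambda\theta}$ after each step, and letting $\lambda\to0$ last.

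In equilibrium at fixed $\beta$, we determine the number of particles in the peak to within $\frac12+O(N^{k+1})$, and we resolve the peak into an exponential layer.

## 1. Introduction

Trapped particles with power-law repulsion appear in random matrix theory, plasma physics and models of swarming. In one dimension the standard example is the Riesz gas, with energy

$$
E_k=\sum_{i=1}^N\frac{x_i^2}{2}+\frac{\operatorname{sgn}(k)}2\sum_{i\ne j}|x_i-x_j|^{-k},\qquad k>-2. \tag{1}
$$

Its large-$N$ density at inverse temperature $\beta$ was found in [2]; see also [3]. The effect of a hard wall, $x_i\le W$, was first computed for the log gas [4] and for $k=-1$ [5]. Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [1] then gave formulas for all $k>-2$.

For $k\ge-1$ the pair potential is convex on $(0,\infty)$, so the energy has a single local minimum up to relabelling. Convexity fails in the strongly long-ranged regime $-2<k<-1$. There, [1] obtained a delta peak separated from the bulk by a hole. One condition, that the bulk density vanishes at the edge of the hole, was taken from simulations. The paper also reported metastability and a first-order transition to a pure peak.

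Byun, Lee and Yoo [6] have since found the exact wall position at which the pure peak becomes the minimiser. It differs from the value in [1]. Half-space constraints in higher dimensions are treated in [6–8]. These works concern the global minimiser of the continuum energy. They leave open which density the particle system displays at a given time, what the profile of [1] describes, and what the peak looks like at finite $N$.

This paper addresses these three questions for $-2<k<-1$. We classify all locally stable profiles and compute their barriers. We then follow the $N$-particle Langevin dynamics through these profiles on exponential time scales.

Several ideas have antecedents.

- Continua of stationary states with mass on a boundary were found for other kernels in [9,10]. Slow mass exchange caused by noise was studied in [11].
- Hysteresis from Kramers-type transitions was derived in [12], by mass–dissipation estimates, for a constrained Fokker–Planck equation with a fixed double well.
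- Exponentially small scales of the Fisher information were analysed in fixed dimension in [13].
- In the static part we use second-order conditions for local minimisers [14], convexity in gaps of the support [15], and reduction to a Riesz balayage problem [16,17].

Section 2 states the results, Section 3 proves them, and Section 4 concludes. The explicit integrals are in the Appendix.

## 2. Summary of the results

Throughout,

$$
a=-k\in(1,2),\qquad \nu=\frac{a-1}2,\qquad \kappa=a(a-1).
$$

We measure distances from the wall in units of $L_N=N^{1/(2-a)}$:

$$
r_i=\frac{W-x_i}{L_N}\ge0,\qquad w=\frac W{L_N},\qquad \theta=\beta L_N^2,\qquad \hat\mu=\frac1N\sum_i\delta_{r_i}.
$$

Let $\mathcal P_2$ be the space of probability measures on $[0,\infty)$ with finite second moment, with the Wasserstein distance $W_2$. Put

$$
\mathcal E(\mu)=\int\frac{(r-w)^2}2\,d\mu-\frac12\iint|r-z|^a\,d\mu\,d\mu,\qquad
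U_\mu(r)=\frac{(r-w)^2}2-\int|r-z|^a\,d\mu(z).
$$

Then $\beta E_k=\theta H$ exactly, where $H=N\mathcal E(\hat\mu)$. The Gibbs measure is $\Pi\propto e^{-\theta H}dr$. The overdamped Langevin dynamics is

$$
dr_i=-U'_{\hat\mu_t}(r_i)\,dt+\sqrt{2/\theta}\,d\zeta_i,\qquad\text{with reflection at }0, \tag{2}
$$

where the $\zeta_i$ are independent Brownian motions. The drift equals $-\nabla H$; it is continuous and of linear growth. Girsanov's theorem therefore defines (2) as a strong Markov process, reversible with respect to $\Pi$.

Three wall positions $w_c<w_e<l$ play a role:

$$
w_c=-\frac{2-a}{a-1}\,\kappa^{\frac1{2-a}},\qquad
w_e=-(2-a)(2a-2)^{\frac{a-1}{2-a}},\qquad
(2l)^{2-a}=\kappa\,\frac{\Gamma(\nu)\Gamma(2-2\nu)}{\Gamma(1-\nu)}.
$$

Here $l$ is the edge of the unconstrained gas, $w_c$ appears in [1], and $w_e$ is the threshold of [6]. **We always assume $w<l$**, and $w$ does not depend on $N$.

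***The stationary profiles.*** For $0<p<q$ let

$$
P(r)=|(r-p)(r-q)|,\qquad \omega=\Lambda P^{\nu-1},\qquad
\Lambda=\frac{\Gamma(1-\nu)\,(q-p)^{1-2\nu}}{\Gamma(\nu)\Gamma(1-2\nu)}.
$$

Consider a peak of weight $D$ together with a bulk on $[p,q]$:

$$
\mu=D\delta_0+\frac{\sin\pi\nu}{\pi\kappa}\,\frac{1-c/r}{P(r)^{\nu}}\,\mathbf 1_{(p,q)}(r)\,dr,\qquad c=\kappa D(pq)^\nu. \tag{3}
$$

We impose positivity, force balance and normalisation:

$$
0<c\le p<q,\qquad c=\nu(p+q-2w),\qquad
\mathcal M:=\Big(\frac{q-p}{2l}\Big)^{2-a}+D\int_0^p\omega=1. \tag{4}
$$

The profile of [1] is the case $c=p$. In the notation of that paper, $p=w-\bar l_k(w)$ and $q=w+l_k(w)$.

**Proposition 1.** *For $w\le w_c$, (4) has no solution and $\delta_0$ is the unique minimiser of $\mathcal E$. For $w_c<w<l$ the following hold.*

*(i) There is $D_-\in(0,1)$ such that (4) has exactly one solution $\mu_D$ for each $D\in[D_-,1)$, and none for other $D$. One has $c=p$ only at $D=D_-$. As $D\to1$, both $p$ and $q$ tend to the largest root $p_1$ of $r-w=ar^{a-1}$. We set $\mu_1=\delta_0$, with $p=q=p_1$.*

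*(ii) The potential $U_D:=U_{\mu_D}$ is constant on $[p,q]$ and strictly increasing on $[q,\infty)$. There is $b\in[0,p]$ with $U_D'>0$ on $(0,b)$ and $U_D'<0$ on $(b,p)$. For $D<1$ and $0\le r\le p$,*

$$
U_D'(r)=\int_r^p\omega(z)\Big[r-z+\frac c{2\nu}\big(1-(r/z)^{2\nu}\big)\Big]dz. \tag{5}
$$

*(iii) The barrier $B_{\rm bulk}(D)=U_D(b)-U_D(p)$ increases strictly from $B_{\rm bulk}(D_-)=0$. The barrier $B_{\rm wall}(D)=U_D(b)-U_D(0)$ is positive at $D_-$ and nonincreasing, and it decreases strictly while it is positive.*

*(iv) The unique minimiser of $\mathcal E$ is $\mu_*=\mu_{D_*}$, with $D_*>D_-$. If $w\le w_e$, then $D_*=1$. If $w>w_e$, then $D_*<1$ is the unique value at which the two barriers agree, that is,*

$$
2c\int_0^pz\,\omega(z)\,dz=a\int_0^pz^2\omega(z)\,dz. \tag{6}
$$

*The quantities $D_-$, $D_*$, $p$, $q$, $\mu_D$ and both barriers are continuous in $(w,D)$.*

In particular the equilibrium density has no jump as $w$ varies. For $w_c<w<l$ it is never the profile $\mu_{D_-}$ of [1].

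***The density at exponential times.*** For $\lambda>0$ define

$$
B=\min(B_{\rm wall},B_{\rm bulk}),\qquad B_*=B(D_*)>0,\qquad
I_\lambda=\{D:\ B(D)\ge\min(\lambda,B_*)\}.
$$

By Proposition 1, $B$ increases up to $D_*$ and decreases after it. So $I_\lambda$ is a closed interval, which reduces to $\{D_*\}$ exactly when $\lambda\ge B_*$. For $w\le w_c$ we set $D_*=1$, $\mu_*=\mu_1=\delta_0$ and $I_\lambda=\{1\}$. Write $\mathcal S_\lambda=\{\mu_D:D\in I_\lambda\}$.

**Theorem 1.** *Let $N\to\infty$ and $\theta\to\infty$, at arbitrary relative rates. Let $T=T_N$ satisfy $\theta^{-1}\log T\to\lambda\in(0,\infty)$.*

*(a) If $N^{-1}\sum_ir_i(0)^2$ is bounded, then $W_2(\hat\mu_T,\mathcal S_\lambda)\to0$ in probability.*

*(b) Let $w_c<w<l$, and suppose that $\hat\mu_0\to\mu_{D_0}$ in $W_2$ with $B(D_0)>0$. Then $\hat\mu_T\to\mu_{D_\lambda}$ in probability, where $D_\lambda$ is the point of $I_\lambda$ nearest to $D_0$.*

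In case (b) the average density also converges weakly to $\mu_{D_\lambda}$. If $D_0\neq D_*$, the gas is frozen until $\lambda=B(D_0)$. The weight of its peak then moves towards $D_*$ according to the law $B(D)=\theta^{-1}\log T$.

Thus, for $w_c<w<l$, all initial states as in (a) have equilibrated at time $e^{\lambda\theta}$ if and only if $\lambda\ge B_*$. For example, take $k=-3/2$ and $-9/16<w\le-1/2$. Integrating $U_1'=r-w-\frac32\sqrt r$ between its two zeros gives $B_*=2(w+9/16)^{3/2}$. At $w=-1/2$, where [1] observed a dependence on the initial condition, the equilibration time is $\exp[(1+o(1))\beta N^4/32]$.

***Slow compression.*** The next result identifies the physical meaning of the formula in [1].

**Theorem 2.** *Let $w_c<w<w_0<l$ with $D_*(w_0)\le D_-(w)$; this inequality holds whenever $w_0$ is close enough to $l$. Start from configurations converging in $W_2$ to the equilibrium profile at $w_0$. Lower the wall parameter to $w$ in $n$ equal steps by displacing the trap, so that the $r_i$ do not jump. After each step, run (2) for a time $e^{\lambda\theta}$.*

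*For each $\lambda>0$ there is $n_0(\lambda)$ with the following property. If $n\ge n_0(\lambda)$, the final empirical measure converges in probability, as $N,\theta\to\infty$, to a deterministic profile $\mu_{D(n,\lambda)}$. Moreover,*

$$
\lim_{\lambda\to0}\ \sup_{n\ge n_0(\lambda)}|D(n,\lambda)-D_-(w)|=0.
$$

***Equilibrium at finite $N$.*** For a signed measure $\chi$ of total mass zero, put $\|\chi\|^2=-\iint|r-z|^a\,d\chi\,d\chi$. Fix $r_0>0$, with $r_0<p(D_*)$ if $w>w_e$. Let $n_N$ be the number of particles with $r_i\le r_0$. Let $\rho_N$ be the average density in the variable $r$, and let $F=U'_{\mu_*}(0)$.

**Theorem 3.** *Fix $\beta>0$. There is a constant $C$ such that, for large $N$ and with $\Pi$-probability at least $1-e^{-N}$,*

$$
\|\hat\mu-\mu_*\|\le\frac CN,\qquad |n_N-ND_*|\le\frac12+CN^{1-a}. \tag{7}
$$

*Moreover $F>0$, and*

$$
\int_0^{r_0}\big|\rho_N(r)-D_*\,\theta F\,e^{-\theta Fr}\big|\,dr\to0. \tag{8}
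$$

So the number of condensed particles is the integer nearest to $ND_*$, unless $ND_*$ lies within $O(N^{1-a})$ of a half-integer. In the original units the peak has width $1/(\beta FL_N)$.

## 3. Derivation

Constants $C$ are independent of $N$ and $\theta$. Expanding the quadratic functional $\mathcal E$ gives

$$
\mathcal E(\mu')-\mathcal E(\mu)=\int U_\mu\,d(\mu'-\mu)+\tfrac12\|\mu'-\mu\|^2. \tag{9}
$$

The standard Fourier representation of $|r|^a$ gives $\|\chi\|^2=C_a\int|\hat\chi(\xi)|^2|\xi|^{-1-a}d\xi$ with $C_a>0$. Hence $|\int\phi\,d\chi|\le C_\phi\|\chi\|$ for smooth compactly supported $\phi$. By (9), $\mu$ is the unique minimiser as soon as $U_\mu$ attains its global minimum at every point of $\operatorname{supp}\mu$.

Because $a<2$, the following elementary facts hold.

- The sets $\{\mathcal E\le M\}$ have bounded second moments and are weakly compact. On them, $\mu\mapsto U_\mu$ is weakly continuous into $C^1_{\rm loc}$.
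- $\mathcal E$ is $W_2$-continuous. Conversely, if $\mu_n\to\mu$ weakly and $\limsup\mathcal E(\mu_n)\le\mathcal E(\mu)$, then the second moments converge, so $\mu_n\to\mu$ in $W_2$.
- $H\ge|r|^2/4-CN$ and $|H|+|\nabla H|^2\le C(N+|r|^2)$.

In particular, for $\theta\ge1$,

$$
\int_{\{H\ge y\}}e^{-\theta H}dr\le e^{-(\theta-1)y+CN}. \tag{10}
$$

### 3.1 The stationary profiles and their barriers

Let $K(r)=|r|^{a-2}$. For $r\notin[p,q]$, let $J_r$ be the segment joining $r$ to the nearest point of $[p,q]$. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $\mu$ be given by (3), with $0<p<q$ and $c>0$, and let $U=U_\mu$.*

*(a) The mass of $\mu$ is $\mathcal M$, and $\kappa K*\mu=1$ on $[p,q]$. The derivative $U'$ vanishes on $[p,q]$ if and only if $c=\nu(p+q-2w)$. For $r>0$ outside $[p,q]$,*

$$
U''(r)=\int_{J_r}\omega(z)\big[1-c\,r^{2\nu-1}z^{-2\nu}\big]dz. \tag{11}
$$

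*(b) Fix $w$, put $c=\nu(p+q-2w)$, and regard $p,q$ as independent variables. Then (5) holds. Let $Q(r)=rU''(r)-2\nu U'(r)$ for $0<r<p$. There are $X,Y>0$, depending on $p,q$, such that*

$$
\begin{aligned}
\kappa\,\partial_pD&=\nu(pq)^{-\nu}(1-c/p),&\kappa\,\partial_qD&=\nu(pq)^{-\nu}(1-c/q),\\
\kappa\,\partial_p\mathcal M&=(X-Y)(1-c/p),&\kappa\,\partial_q\mathcal M&=(X+Y)(1-c/q),\\
\partial_pQ&=\omega(r)\frac{p(q-r)}{q-p}(1-c/p),&\partial_qQ&=-\omega(r)\frac{q(p-r)}{q-p}(1-c/q).
\end{aligned}\tag{12}
$$

**Proof of Proposition 1.**

*Solving (4).* For fixed $p$, the first two conditions in (4) say that

$$
q_0(p):=\max(p,2w-p)<q\le q_1(p):=2w+(\nu^{-1}-1)p.
$$

This range is nonempty exactly when $p>p_0:=\max(0,-2\nu w/(1-2\nu))$. By (12), $\mathcal M$ increases strictly with $q$ on it. As $q\downarrow q_0(p)$, it tends to

$$
\mathcal M_0(p)=\begin{cases}((w-p)/l)^{2-a},&p\le w,\\ (p-w)p^{1-a}/a,&p\ge w.\end{cases}
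$$

For $p\geq w$ we used that $\int_0^p\omega\to1$ as $q\downarrow p$.

Note that $w_c=\min_{r>0}(r-ar^{a-1})$. If $w\le w_c$, then $\mathcal M_0\ge1$, so there is no solution. In that case also $U_{\delta_0}'\ge0$, so $\delta_0$ is the minimiser.

Let $w_c<w<l$. The second branch of $\mathcal M_0$ increases for $p>\max(p_0,w)$, and for $w<0$ it is minimal at $p_0$. Hence $\mathcal M_0(p_0+)<1$, and for $p>p_0$ we have $\mathcal M_0(p)<1$ exactly when $p<p_1$.

On the upper boundary $q=q_1(p)$ we have $c=p$, so $\partial_p\mathcal M=0$ there. Therefore $\mathcal M_1(p):=\mathcal M(p,q_1(p))$ is strictly increasing. It satisfies $\mathcal M_1(p_0+)=\mathcal M_0(p_0+)<1$ and $\mathcal M_1(p_1)>\mathcal M_0(p_1)=1$. Let $p_-$ be the root of $\mathcal M_1=1$.

The solutions of (4) thus form a graph $q=q(p)$ over $[p_-,p_1)$, with $c=p$ only at $p_-$. The graph is smooth by the implicit function theorem. As $p\uparrow p_1$, strict monotonicity in $q$ forces $q\to p_1$, and hence $D\to1$.

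*Monotonicity along the graph.* Put $\vartheta=(Y-X)/(Y+X)\in(-1,1)$. Differentiating $\mathcal M=1$ gives $(1-c/q)\,q'=\vartheta(1-c/p)$. For $p>p_-$, (12) then yields

$$
\kappa\frac{dD}{dp}=\nu(pq)^{-\nu}\Big(1-\frac cp\Big)(1+\vartheta)>0,\qquad
\frac{dQ}{dp}=\frac{\omega(r)(1-c/p)}{q-p}\big[p(q-r)-\vartheta q(p-r)\big]>0. \tag{13}
$$

The last sign follows from $p(q-r)-q(p-r)=r(q-p)\ge0$. The first inequality proves (i).

Each of $p_-$, $p_1$, $q(p)$ and $p(D)$ is the unique root of an equation that is strictly monotone in the unknown and continuous in the parameters. This gives joint continuity in $(w,D)$.

*Shape of the potential.* By (11), $U_D''>0$ for $r>q$. For $0<r<p$, the ratio $U_D''(r)/\int_r^p\omega$ equals $1-cr^{2\nu-1}$ times an average of $z^{-2\nu}$, in the sense that

$$
\frac{U_D''(r)}{\int_r^p\omega}=1-c\,r^{2\nu-1}\,\frac{\int_r^p\omega(z)z^{-2\nu}dz}{\int_r^p\omega(z)\,dz}.
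$$

Both $r^{2\nu-1}$ and the last fraction decrease in $r$. So the ratio increases strictly from $-\infty$ to $1-c/p$.

If $c=p$, then $U_D'$ decreases to $U_D'(p)=0$, and $b=p$. If $c<p$, then $U_D'$ first decreases and then increases to $0$, so $b<p$. For $D=1$, the strictly convex function $U_1'=r-w-ar^{a-1}$ has the same shape. This proves (ii). It also shows that $U_D'(0)>0$ whenever $b>0$.

*Barriers.* Since $(r^{-2\nu}U')'=r^{-a}Q$,

$$
U_D'(r)=-r^{2\nu}\int_r^pz^{-a}Q(z)\,dz.
$$

Also $Q(z)\to0$ as $z\uparrow p$. By (13), the function $U_D'(r)\mathbf 1_{r<p}$ is therefore nonincreasing in $p$, and strictly decreasing once $p>r$. The barriers $B_{\rm wall}$ and $B_{\rm bulk}$ are the integrals of its positive and negative parts. This proves (iii).

*The minimiser.* Put

$$
\Delta(D)=U_D(0)-U_D(p)=B_{\rm bulk}-B_{\rm wall}=\frac1a\int_0^pQ=\int_0^p\omega(z)\Big(\frac{z^2}2-\frac{cz}a\Big)dz, \tag{14}
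$$

where the last expression comes from (5). The substitution $z=ps$ shows that $\Delta$ is smooth on $(D_-,1)$, and (13) gives $\Delta'>0$ there.

We have $\Delta(D_-)<0$. Moreover $\Delta(1)=p_1^2/2-(a-1)p_1^a$, which is positive exactly when $w>w_e$. Let $D_*$ be the zero of $\Delta$ if $w>w_e$, and let $D_*=1$ otherwise. Then $D_*$ is continuous in $w$. By (ii), $U_{D_*}$ is minimal on the support of $\mu_{D_*}$. This proves (iv). ∎

### 3.2 There are no other stable profiles

Call a point $r\ge0$ *$\lambda$-unstable* for $\mu$ if there is $r'\ge0$ such that $U_\mu(r')<U_\mu(r)$ and $U_\mu<U_\mu(r)+\lambda$ on the closed segment between $r$ and $r'$.

**Proposition 2.** *If $\mu\in\mathcal P_2\setminus\mathcal S_\lambda$, then $\operatorname{supp}\mu$ contains a $\lambda$-unstable point.*

**Proof.** Suppose that it contains none. Then every point of the support is a local minimum of $U=U_\mu$ on $[0,\infty)$. Put $D=\mu(\{0\})$ and $S=\operatorname{supp}\mu\cap(0,\infty)$. We first show that $\mu$ is one of the profiles $\mu_D$. This is clear if $S$ is empty, so assume it is not.

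On $S$ we have $U'=0$, so $S$ is bounded. At $r\in S$ the second symmetric differences of $U$ with small step $h$ are nonnegative. Fatou's lemma gives

$$
\kappa K*\mu(r)\le\liminf_{h\to0}\int\frac{|r+h-z|^a+|r-h-z|^a-2|r-z|^a}{h^2}\,d\mu(z)\le1. \tag{15}
$$

In particular $\mu$ has no atom in $S$.

Suppose that $(r_1,r_2)$ is a gap of $S$ with both endpoints in $S$. The function $K*\mu$ is strictly convex on $[r_1,r_2]$. By (15), $U''=1-\kappa K*\mu>0$ inside the gap. This contradicts $U'(r_1)=U'(r_2)=0$. So $S$ is an interval, with endpoints $0\le p<q$. If $D>0$, then (15) also gives $p>0$.

The difference quotients of $\operatorname{sgn}(x)|x|^{a-1}$ at $x$ are bounded by $CK(x)$. By (15) and dominated convergence, $U''=1-\kappa K*\mu$ at every point of $(p,q)$. Hence $\kappa K*\mu=1$ there.

Let $\mu'$ be the possibly signed measure (3) with these values of $D,p,q$. It satisfies the same equation, by Lemma 1, or by (A.1) if $D=0$. The measure $\mu-\mu'$ is carried by $(p,q)$. It is a combination of positive measures of finite $K$-energy, and its own $K$-energy is zero. The Riesz kernel $K$ is strictly positive definite on such measures [18, Ch. I], so $\mu=\mu'$.

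If $D=0$, then $\mu$ is symmetric about $(p+q)/2$, and normalisation gives $q-p=2l$. Force balance then gives $w=(p+q)/2\ge l$, which is excluded. So $D>0$. Positivity of $\mu$ and Lemma 1 now give (4), and $\mu=\mu_D$.

Finally, suppose that $D\notin I_\lambda$. Then $D\ne D_*$ and $B(D)<\lambda$. Of the two points $0$ and $p$, the one with the larger potential lies in the support and is $\lambda$-unstable. This contradiction shows that $\mu\in\mathcal S_\lambda$. ∎

### 3.3 Three estimates for the dynamics

In Sections 3.3–3.5, $N,\theta\to\infty$. In the three lemmas below, $\theta^{-1}\log T\to\lambda\in(0,\infty)$. We write *w.h.p.* for "with probability tending to one". Each lemma holds along every admissible sequence of initial configurations, and hence uniformly over them. It may therefore be applied after a stopping time.

Suppose that $\mathcal E(\hat\mu_0)\le M$. The Lipschitz property of the one-dimensional reflection map and Gronwall's inequality give

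$$
\mathbb E\sup_{s\le t}|r(s)-r(0)|^2\le CN(t^2+t/\theta),\qquad t\le1.
$$

Let $Z_t$ be the density of the law of the path on $[0,t]$ with respect to the same process without drift. The last bound and Girsanov's formula give

$$
\mathbb E\sup_{s\le1/\theta}|H(r(s))-H(r(0))|\le\frac{CN}\theta,\qquad
\mathbb E\log Z_t\le\frac\theta4\,\mathbb E\int_0^t|\nabla H|^2ds\le C\theta Nt. \tag{16}
$$

At time $t$, the process without drift has Lebesgue density at most $(\theta/t)^{N/2}$.

**Lemma 2 (the energy does not rise).** *If $\mathcal E(\hat\mu_0)\le M$ and $\varepsilon>0$, then w.h.p. $\mathcal E(\hat\mu_t)\le\mathcal E(\hat\mu_0)+4\varepsilon$ for all $t\le T$.*

**Proof.** Write $H_0=H(r(0))$. Let $\Omega$ be the event that $Z_{1/\theta}\le e^{\varepsilon\theta N}$ and that $H\le H_0+\varepsilon N$ during $[0,1/\theta]$. The negative part of $\log Z_t$ has expectation at most $1$. So (16) and Markov's inequality give $\mathbb P(\Omega)\to1$.

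The law of $r(1/\theta)$, restricted to $\Omega$, is bounded by

$$
\theta^Ne^{\theta(H_0+2\varepsilon N)}\,e^{-\theta H}dr.
$$

This measure is invariant, so the bound persists at all later times. By (10), for $t\ge1/\theta$ and large $N$,

$$
\mathbb P\big(\Omega,\ H(r(t))\ge H_0+3\varepsilon N\big)\le\theta^Ne^{CN-\varepsilon\theta N}\le e^{-\varepsilon\theta N/2}.
$$

Let $\tau$ be the hitting time of the level $H_0+4\varepsilon N$. By (16) applied at $\tau$, with conditional probability at least $1/2$ the energy stays above $H_0+3\varepsilon N$ for a further time $1/\theta$. Integrating the last display over $t$ gives

$$
\mathbb P(\Omega,\ \tau\le T)\le2\theta Te^{-\varepsilon\theta N/2}\to0.\qquad∎
$$

**Lemma 3 (the gas visits $\mathcal S_\lambda$).** *If $\mathcal E(\hat\mu_0)\le M$ and $\varepsilon>0$, then w.h.p. $W_2(\hat\mu_t,\mathcal S_\lambda)<\varepsilon$ for some $t\le T$.*

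**Proof.** Let $\psi_t^2$ be the density of the law of $r(t)$ with respect to $\Pi$. By (16), the law of $r(1)$ has relative entropy at most $C\theta N$ with respect to the law of the driftless process at time $1$. We also have the density bound for that process, $\mathbb EH(r(1))\le CN$, and $\int e^{-\theta H}dr\le e^{C\theta N}$. So its relative entropy with respect to $\Pi$ is also at most $C\theta N$.

For a reversible diffusion, the integrated Fisher information is bounded by the initial relative entropy (de Bruijn's identity [19, §5.2]). Here this reads

$$
\frac4\theta\int_1^\infty\!\!\int|\nabla\psi_t|^2\,d\Pi\,dt\le C\theta N. \tag{17}
$$

By Lemma 2, w.h.p. the process stays in $\mathcal K=\{\mathcal E\le M+1\}$ up to time $T$. Fix $\mu\in\mathcal K\setminus\mathcal S_\lambda$. By Proposition 2 and continuity, we can choose $\delta>0$, bounded intervals $J,J'\subset[0,\infty)$ of positive length with convex hull $\bar J$, and a weak neighbourhood $\mathcal O$ of $\mu$ in $\mathcal K$, such that every $\mu'\in\mathcal O$ satisfies

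$$
\mu'(J)>\delta,\qquad \sup_{J'}U_{\mu'}\le\inf_JU_{\mu'}-2\delta,\qquad
\sup_{\bar J}U_{\mu'}\le\inf_JU_{\mu'}+\lambda-2\delta.
$$

Fix all coordinates except $r_i$, in such a way that $\hat\mu\in\mathcal O$ for some value $r_i\in J$. As a function of the remaining coordinate, $H$ equals a constant plus

$$
\tilde U_i(r)=\frac{(r-w)^2}2-\frac1N\sum_{j\ne i}|r-r_j|^a.
$$

On $\bar J$ this differs from $U_{\hat\mu}$ by $O(1/N)$. For $r\in J$ and $r'\in J'$, any $\psi\in H^1(\bar J)$ satisfies

$$
\psi(r)^2\le2\psi(r')^2+2|\bar J|\int_{\bar J}\psi'^2.
$$

Multiply by $e^{-\theta\tilde U_i(r)}$, integrate over $r\in J$, and average over $r'\in J'$. For large $N$ we obtain

$$
\int_J\psi^2e^{-\theta\tilde U_i}\le Ce^{-\delta\theta}\int_{J'}\psi^2e^{-\theta\tilde U_i}
+Ce^{(\lambda-\delta)\theta}\int_{\bar J}\psi'^2e^{-\theta\tilde U_i}.
$$

Apply this to $\psi_t$, integrate over the other coordinates, and average over $i$. The result is

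$$
\delta\,\mathbb P(\hat\mu_t\in\mathcal O)\le\frac1N\sum_i\mathbb P\big(\hat\mu_t\in\mathcal O,\ r_i(t)\in J\big)
\le Ce^{-\delta\theta}+\frac{Ce^{(\lambda-\delta)\theta}}N\int|\nabla\psi_t|^2d\Pi.
$$

Let $\tau$ be an independent uniform time in $[1,T]$. By (17),

$$
\mathbb P(\hat\mu_\tau\in\mathcal O)\le Ce^{-\delta\theta}+C\theta^2e^{(\lambda-\delta)\theta}/T\to0.
$$

Finitely many such sets $\mathcal O$ cover the complement in $\mathcal K$ of any weak neighbourhood of $\mathcal S_\lambda$. So $\hat\mu_\tau$ approaches $\mathcal S_\lambda$ weakly, in probability.

It remains to control the tails. Choose $R>0$ such that $U_\mu'(r)\ge r/2$ for all $r\ge R$ and $\mu\in\mathcal K$. Put $\phi(r)=(r-R)_+^2$. While $\hat\mu_t\in\mathcal K$, the drift of $\phi(r_i)$ is at most $2/\theta-\phi(r_i)$. Itô's formula, stopped on leaving $\mathcal K$, shows that $\int\phi\,d\hat\mu_\tau\to0$ in probability. This upgrades the convergence to $W_2$. ∎

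For the third estimate, fix $D$ with $B(D)>0$. Write

$$
U=U_D,\qquad u=\max(U(0),U(p)),\qquad A=\{U<u\},\qquad m=\mu_D(A).
$$

Thus $U(b)=u+B(D)$. The barrier separates the two *wells* $[0,b]$ and $[b,\infty)$. If $D\ne D_*$, the set $A$ lies in one of them, which we call the *lower well*. If $D<D_*$, this is $[0,b]$ and $m=D$. If $D>D_*$, it is $[b,\infty)$ and $m=1-D$.

For every $\varepsilon>0$ there is $h>0$ such that

$$
\mathcal E(\mu)\le\mathcal E(\mu_D)+h\ \text{ and }\ \mu(A)\le m+h
\quad\Longrightarrow\quad W_2(\mu,\mu_D)<\varepsilon. \tag{18}
$$

Indeed, $U-u\ge-|\Delta|\mathbf 1_A$, with equality $\mu_D$-almost everywhere. So (9) gives $\|\mu-\mu_D\|^2\le2(1+|\Delta|)h$. As $h\to0$, this forces weak convergence, and the energy bound then forces convergence in $W_2$. For $D=D_*$, including the case $w\le w_c$, the energy condition alone suffices, because $\int U\,d(\mu-\mu_*)\ge0$.

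**Lemma 4 (trapping).** *Suppose that $B(D)>\lambda$. There is a relatively open set $G\supset\{U\le u\}$, with $b\notin G$, such that for every sufficiently small $\varepsilon>0$ there is $\eta\in(0,\varepsilon)$ with the following property. Let $W_2(\hat\mu_0,\mu_D)\le\eta$, and run (2) with a fixed wall parameter within $\eta$ of $w$. Then:*

*(i) w.h.p., $W_2(\hat\mu_t,\mu_D)<\varepsilon$ for all $t\le T$;*

*(ii) the fraction of all particles that start in $G$ and reach $b$ by time $T$ tends to zero in probability.*

*For $D=D_*$, including the case $w\le w_c$, assertion (i) holds for every $\lambda$.*

**Proof.** Choose $\delta>0$ with $\delta(1+p)<B(D)-\lambda$, and put $G=\{U<u+\delta\}$. Let $\tau$ be the first time that $W_2(\hat\mu_t,\mu_D)=\varepsilon$. The pair force is Hölder continuous. So before $\tau$, the force field differs from $-U'$ by at most $2a\varepsilon^{a-1}+\eta$. We take $\varepsilon$ small enough that this is at most $\delta$.

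Consider a particle starting at $r\in G$. Set $o=0$ if $r<b$, and $o=p$ if $r>b$. Put $V(z)=U(z)-\delta|z-o|$. For $x$ between $o$ and $b$, define

$$
\phi(x)=\theta\int_o^x\!\int_o^ze^{\theta(V(z)-V(z'))}\,dz'\,dz.
$$

When $o=p$, extend $\phi$ by zero on $[p,\infty)$. Between $o$ and $b$ we have $\theta^{-1}\phi''-V'\phi'=1$. Also $\phi'(o)=0$, and $\phi$ increases towards $b$. The true force towards $b$ is at most the force generated by $V$. Hence $\phi(r_i(t))-t$, stopped at $\tau$ or on reaching $b$, is a supermartingale.

Since $U$ increases from $o$ to $b$,

$$
\phi(r)\le\theta p^2e^{\theta(u+\delta-U(o))},\qquad
\phi(b)\ge e^{\theta(U(b)-U(o)-\delta p-o(1))}.
$$

The particle reaches $b$ by time $T\wedge\tau$ with probability at most $(\phi(r)+T)/\phi(b)$. By the choice of $\delta$, and since $U(o)\le u$, this tends to zero uniformly in $r\in G$. Markov's inequality proves (ii) up to time $T\wedge\tau$.

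Take $h$ from (18), and choose $\eta$ small. On bounded sets of $\mathcal P_2$, changing the wall parameter by at most $\eta$ changes $\mathcal E$ by $O(\eta)$. By Lemma 2, w.h.p. $\mathcal E(\hat\mu_{T\wedge\tau})\le\mathcal E(\mu_D)+h$. If $D=D_*$, this already excludes $\tau\le T$, whatever $\lambda$ is.

If $D\ne D_*$, then for small $\eta$ a fraction at least $1-m-h/2$ of the particles start in the part of $G$ outside the lower well. All but $o(N)$ of them stay on that side of $b$. So w.h.p. $\hat\mu_{T\wedge\tau}(A)\le m+h$, and (18) again excludes $\tau\le T$. ∎

### 3.4 The density at exponential times

The remaining difficulty is that every barrier crossing releases energy. This could in principle start an avalanche that carries the gas past $\mu_{D_\lambda}$. The next proposition rules this out.

**Proposition 3.** *Let $w_c<w<l$, $B(D_0)>0$ and $\theta^{-1}\log T\to\lambda\in(0,\infty)$. For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $W_2(\hat\mu_0,\mu_{D_0})\le\eta$, then w.h.p. $\hat\mu_t$ stays, for all $t\le T$, within $\varepsilon$ of the arc $\{\mu_D:D\text{ between }D_0\text{ and }D_\lambda\}$.*

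**Proof.** We treat $D_0\le D_*$. The other case is the same, with the order of the values of $D$ reversed.

By strict monotonicity of $B$, we can choose $D_1\in[D_\lambda,D_*]$ such that either $B(D_1)>\lambda$ or $D_1=D_*$. We take it so close to $D_\lambda$ that the arc between them has diameter less than $\varepsilon/2$.

Call a measure *safe* if it has an open neighbourhood from which, w.h.p., the process stays within $\varepsilon/2$ of $\{\mu_D:D_0\le D\le D_1\}$ up to time $T$. The safe measures form an open set, and $\mu_{D_1}$ is safe by Lemma 4. It suffices to show that $\mu_{D_0}$ is safe. Suppose it is not, and let $D$ be the largest value in $[D_0,D_1)$ for which $\mu_D$ is not safe.

We have $B(D)\ge B(D_0)>0$ and $D\ne D_*$. Fix $\lambda'\in(0,B(D))$. Choose $\varepsilon'<\varepsilon/2$ so small that Lemma 4 applies at $D$ with $\lambda'$ and $\varepsilon'$. We also require that $W_2(\mu_{D'},\mu_D)\le\varepsilon'$ imply $D'<D_1$ and $p(D')>b(D)$. Let $\eta'$ be the radius given by that lemma. Let $h$ be given by (18), with $\eta'$ in place of $\varepsilon$.

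Start the process so close to $\mu_D$ that $W_2(\hat\mu_0,\mu_D)<\eta'$ and $\mathcal E(\hat\mu_0)\le\mathcal E(\mu_D)+h/2$. Let $\tau$ be the first time at which the distance to $\mu_D$ equals $\eta'$. If $\tau>T$, the process has stayed where it should. On the event $\tau\le T$, Lemma 2 and (18) give $\hat\mu_\tau(A)>m+h$, apart from an event of vanishing probability.

Restart the process at $\tau$. Since $A\subset G$, Lemma 4 shows that w.h.p., throughout $[\tau,\tau+e^{\lambda'\theta}]$,

$$
W_2(\hat\mu_t,\mu_D)\le\varepsilon',\qquad \hat\mu_t(\text{lower well})\ge m+h/2. \tag{19}
$$

By Lemma 3, during this interval the process also comes within any prescribed distance of the compact set $\mathcal S_{\lambda'}$.

Both conditions in (19) are closed. Every $\mu_{D'}\in\mathcal S_{\lambda'}$ that satisfies them has $D+h/2\le D'<D_1$, and is therefore safe. These profiles form a compact set, so finitely many of the neighbourhoods in the definition of safety cover it. By compactness, a measure that satisfies (19) and is close enough to $\mathcal S_{\lambda'}$ lies in one of these neighbourhoods.

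Thus w.h.p. the process enters one of them without having moved more than $\varepsilon'$ from $\mu_D$. The strong Markov property now shows that $\mu_D$ is safe, a contradiction. ∎

**Proof of Theorem 1.** (a) Fix $\varepsilon>0$. Each $\mu_D\in\mathcal S_\lambda$ has a neighbourhood from which, w.h.p., the process stays within $\varepsilon$ of $\mu_D$ for a time $T$. This follows from Proposition 3 with $D_0=D_\lambda=D$, or from Lemma 4 if $w\le w_c$. Finitely many of these neighbourhoods cover $\mathcal S_\lambda$. By Lemma 3, w.h.p. the process enters their union by time $T$. The strong Markov property gives (a).

(b) By (a) and Proposition 3, $\hat\mu_T$ approaches both $\mathcal S_\lambda$ and the arc from $\mu_{D_0}$ to $\mu_{D_\lambda}$. These two compact sets meet only at $\mu_{D_\lambda}$. ∎

### 3.5 Slow compression

**Proof of Theorem 2.** We now write $\mu_{v,D}$, $B(v,D)$ and $I_\lambda(v)$ to display the wall parameter $v$.

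*The end point $D_-(v)$ decreases with $v$.* At $v=l$, the measure (3) with $D=0$ and $[p,q]=[0,2l]$ is the minimiser, by (A.1) and (9). It has no atom. On sets of bounded energy, the functionals at $v$ and at $l$ differ by $O(l-v)$. So (9) shows that the minimiser at $v$ converges weakly to it as $v\uparrow l$. Hence $0<D_-(v)<D_*(v)\to0$. In particular, the hypothesis on $w_0$ holds near $l$.

When $c=p$, put $x=p/q$. Then (3) gives

$$
\frac{1-D}D=\frac{\sin\pi\nu}\pi\,x^{\nu-1}\int_x^1\frac{(r-x)^{1-\nu}}{r\,(1-r)^{\nu}}\,dr,
$$

which decreases strictly in $x$. So $D_-$ determines $x$, and then (4) determines $p$, $q$ and $v$. The continuous function $D_-(v)$ is therefore injective. Being positive with limit $0$ at $l$, it is decreasing.

*One step.* The set

$$
\mathcal Z=\{(v,D):\ w\le v\le w_0,\ D\in I_\lambda(v)\}
$$

is compact. It lies in $\{B>0\}$, which is relatively open in $(w_c,l)\times(0,1]$. Fix $(\bar v,\bar D)\in\mathcal Z$ and $0<\lambda'<\min(\lambda,B(\bar v,\bar D))$. Take $b$, $G$, $\varepsilon$ and $\eta$ from Lemma 4 at this point, with $\lambda'$ in place of $\lambda$ and $\varepsilon$ small.

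Let $(v,D)$ and $(v',D)$ lie in a sufficiently small neighbourhood of $(\bar v,\bar D)$. By continuity, $\mu_{v,D}$ is supported in $G$ and lies within $\eta/2$ of $\mu_{\bar v,\bar D}$. We also have $B(v',D)>0$.

Run the dynamics at $v'$, starting from configurations that converge to $\mu_{v,D}$. By Lemma 4, at time $e^{\lambda'\theta}$ the fraction of particles to the left of $b$ is $D+o(1)$, and the empirical measure is within $\varepsilon$ of $\mu_{\bar v,\bar D}$. By Theorem 1(a), it also approaches the family $\{\mu_{v',D'}\}$. If $\varepsilon$ and the neighbourhood are small, every member of this family within $\varepsilon$ of $\mu_{\bar v,\bar D}$ has $b$ inside its hole. So the limit is $\mu_{v',D}$.

Apply Theorem 1(b) to the remaining time $e^{\lambda\theta}-e^{\lambda'\theta}$. It shows that the step replaces $D$ by the nearest point of $I_\lambda(v')$.

*Iteration.* By compactness of $\mathcal Z$, this description applies to every step once $n$ is large enough. Each step ends in $\mathcal Z$, so it can be iterated. Consequently

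$$
D_-(w)\le D(n,\lambda)\le\max\Big(D_*(w_0),\ \sup_{w\le v\le w_0}\min I_\lambda(v)\Big).
$$

For each $\delta>0$, the function $B\big(v,\min(D_-(v)+\delta,D_*(v))\big)$ is continuous and positive on $[w,w_0]$. Hence $\min I_\lambda(v)\to D_-(v)$ uniformly as $\lambda\to0$. Since $D_-(v)\le D_-(w)$ and $D_*(w_0)\le D_-(w)$, the theorem follows. ∎

### 3.6 Equilibrium at finite $N$

**Proof of Theorem 3.** Write $e(D)=\mathcal E(\mu_D)$. Let $n^\circ$ be an integer nearest to $ND_*$, and put $D^\circ=n^\circ/N$.

*A trial configuration.* If $w\le w_e$, put all the particles at the wall. Otherwise put $n^\circ$ particles at the wall. Cut the bulk of $\mu_{D^\circ}$ into intervals of mass $1/N$, and put one particle at the barycentre of each. The bulk density is bounded below uniformly for $D$ near $D_*$, so these intervals have length $O(1/N)$.

Let $\chi$ be the difference between this empirical measure and $\mu_{D^\circ}$. Its first and second primitives are supported in the bulk, and are $O(N^{-1})$ and $O(N^{-2})$ respectively. By Hölder's inequality and Plancherel's theorem,

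$$
\|\chi\|^2\le C\Big(\int\frac{|\hat\chi|^2}{\xi^2}\Big)^{1-\nu}\Big(\int\frac{|\hat\chi|^2}{\xi^4}\Big)^{\nu}\le CN^{-1-a}.
$$

Also $\int U_{D^\circ}\,d\chi=0$. By (9), in both cases the trial energy satisfies $H^\circ\le Ne(D^\circ)+CN^{-a}$.

Integrating over a cube of side $1/\theta$ at the trial configuration gives $\int e^{-\theta H}dr\ge\theta^{-N}e^{-\theta H^\circ-CN}$. With (10), we get

$$
\Pi(H\ge H^\circ+N^{-a})\le\exp\big(-(\theta-1)N^{-a}+N\log\theta+CN\big)\le e^{-N}
$$

for large $N$. The last step uses $2/(2-a)-a>1$. From now on we work on the complementary event, where

$$
\mathcal E(\hat\mu)\le e(D^\circ)+CN^{-1-a}. \tag{20}
$$

*The case $w\le w_e$.* By (9) and (20), $\|\hat\mu-\delta_0\|=o(1/N)$. Choose a smooth $\phi$ supported in $(-r_0,r_0)$, with $0\le\phi\le1$ and $\phi(0)=1$. Then

$$
\frac{N-n_N}N\le\int\phi\,d(\delta_0-\hat\mu)=o(1/N).
$$

So $n_N=N$, and (7) holds.

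*The case $w>w_e$.* Apply (9) in both directions and subtract. This gives

$$
e(D')-e(D)=\tfrac12\int(U_D+U_{D'})\,d(\mu_{D'}-\mu_D).
$$

For $D,D'$ near $D_*$, the edges of the two bulks differ by $O(|D'-D|)$. Each potential is constant on its own bulk and has an $(a-1)$-Hölder derivative. So the right side equals $\frac12(\Delta(D)+\Delta(D'))(D'-D)+O(|D'-D|^a)$. Thus $e'=\Delta$ near $D_*$, and

$$
e(D)-e(D_*)=\tfrac12\Delta'(D_*)(D-D_*)^2+O(|D-D_*|^3),\qquad\Delta'(D_*)>0. \tag{21}
$$

Now (9), (20) and (21) give

$$
\|\hat\mu-\mu_*\|\le C/N,\qquad \sum_i\big(U_{D_*}(r_i)-\min U_{D_*}\big)\le C/N.
$$

Hence every particle lies within $o(1)$ of $\operatorname{supp}\mu_*$, and $D:=n_N/N\to D_*$.

The barrier position $b(D)$ converges to $b(D_*)\in(0,p(D_*))$. So exactly $n_N$ particles lie to the left of $b(D)$. By Proposition 1(ii), $\int U_D\,d(\hat\mu-\mu_D)\ge0$. Therefore

$$
e(D)\le\mathcal E(\hat\mu)\le e(D^\circ)+CN^{-1-a}.
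$$

By (21), this first gives $D-D_*=O(1/N)$, and then

$$
(n_N-ND_*)^2\le(n^\circ-ND_*)^2+CN^{1-a}\le\tfrac14+CN^{1-a}.
$$

This proves (7).

*The layer.* For $w\le w_e$ we have $F=-w>0$. For $w>w_e$ we have $b(D_*)>0$, so $F>0$ by Section 3.1.

By (7), decreasing $r_0$ changes the integral in (8) by $o(1)$. We may therefore assume that $U_{\mu_*}'\ge F/2$ on $[0,r_0]$. Condition on $r_2,\dots,r_N$ and on $r_1\le r_0$. Then $r_1$ has density proportional to $e^{-\theta\tilde U_1}$ on $[0,r_0]$, with $\tilde U_1$ as in Lemma 3.

By (7) and (20), $\tilde U_1'\to U_{\mu_*}'$ uniformly on $[0,r_0]$, in probability. Dominated convergence shows that the conditional density of $\theta r_1$ converges in $L^1$ to $Fe^{-Fs}$, in probability. Finally, $\Pi(r_1\le r_0)=\mathbb E\,n_N/N\to D_*$. This gives (8). ∎

## 4. Conclusions

For $-2<k<-1$ and $w_c<w<l$, the gas has a continuum of metastable densities, labelled by the weight of the peak at the wall. The profile of [1] is the end point at which the barrier holding the bulk disappears, and slow compression produces it in the limit of Theorem 2. Equilibrium is instead selected by the equal-barrier condition (6), or is the pure peak. Reaching it from every initial state takes a time $\exp[(B_*+o(1))\beta N^{2/(k+2)}]$.

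Several questions remain. For a general initial state, Theorem 1(a) does not say which point of $\mathcal S_\lambda$ is selected when $\lambda<B_*$. We have computed exponential rates but not their prefactors. We have also treated Langevin dynamics only, and not the Monte Carlo dynamics used in [1].

## Appendix. Proof of Lemma 1

Put

$$
\sigma=\frac{\sin\pi\nu}\pi\,P^{-\nu}\mathbf 1_{(p,q)}\,dr,
$$

so that $\mu=D\delta_0+\kappa^{-1}(1-c/r)\sigma$. Let $g=0$ on $[p,q]$, and let $g(r)=\int_{J_r}\omega$ elsewhere. For any $p<q$,

$$
K*\sigma=1-g,\qquad \int d\sigma=\frac\Lambda{1-2\nu}=\kappa\Big(\frac{q-p}{2l}\Big)^{2-a}. \tag{A.1}
$$

On $[p,q]$, the first identity is the classical formula for the Riesz equilibrium measure of an interval [18]. Outside, differentiate in $r$ and substitute $s=(z-p)/(q-z)$. The resulting beta integral gives $|(K*\sigma)'|=\omega$. In particular $g(\pm\infty)=1$. The second identity is also a beta integral.

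The inversion $z\mapsto pq/z$ preserves $[p,q]$ and satisfies $P(pq/z)=pq\,P(z)/z^2$. For $r>0$ it gives

$$
\int K(r-z)\,\frac{d\sigma(z)}z=\frac{r^{2\nu-1}}{(pq)^{\nu}}\big[1-g(pq/r)\big],\qquad
g(pq/r)=(pq)^\nu\int_{J_r}\omega(z)z^{-2\nu}dz. \tag{A.2}
$$

The second identity is for $r\notin[p,q]$. The first is the balayage formula for a point mass; compare [16].

Letting $r\to\infty$ in (A.2) gives $\int z^{-1}d\sigma=(pq)^{-\nu}(1-g(0))$. The mass of $\mu$ is therefore

$$
\frac{\Lambda}{\kappa(1-2\nu)}+Dg(0)=\mathcal M. \tag{A.3}
$$

Combining (A.1) and (A.2) gives

$$
U''=1-\kappa K*\mu=g(r)-\kappa Dr^{2\nu-1}g(pq/r).
$$

This vanishes on $[p,q]$ and equals (11) outside.

Directly from the definition of $U$,

$$
rU''-2\nu U'=(1-2\nu)r+2\nu w-\int K(r-z)(z-c)\,d\sigma(z).
$$

At the midpoint $r=(p+q)/2$, symmetry shows that the integral equals $r-c$. Hence $-2\nu U'=c-\nu(p+q-2w)$ on $[p,q]$. This proves (a).

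Now let $c=\nu(p+q-2w)$. Integrating (11) from $r$ to $p$ gives (5). Use $\nu P'(z)=2\nu z-c-2\nu w$ for $z<p$ to obtain

$$
Q(r)=\int_r^p\omega(z)\big[(1-2\nu)r+2\nu z-c\big]dz
=\big[(1-2\nu)r+2\nu w\big]g(r)-\Lambda P(r)^\nu. \tag{A.4}
$$

For $r<p$, the value $g(r)$ depends only on $(p-r)/(q-p)$, and $\partial_rg=-\omega$. Therefore

$$
\partial_pg=\omega\,\frac{q-r}{q-p},\qquad \partial_qg=-\omega\,\frac{p-r}{q-p}.
$$

Direct differentiation also gives

$$
\partial_p(\Lambda P^\nu)=\omega\,(q-r)\Big[\nu-(1-2\nu)\frac{p-r}{q-p}\Big],\qquad
\partial_q(\Lambda P^\nu)=\omega\,(p-r)\Big[\nu+(1-2\nu)\frac{q-r}{q-p}\Big].
$$

Substituting these in (A.4) yields the last line of (12). The first line follows from $\kappa D=c(pq)^{-\nu}$ and $\partial_pc=\partial_qc=\nu$.

Finally, differentiate (A.3) and use $\kappa D\,\omega(0)=c\Lambda/(pq)$. This gives the middle line of (12), with

$$
X=\nu(pq)^{-\nu}g(0)>0,\qquad Y=\frac\Lambda{q-p}>0.\qquad∎
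$$

## References

1. J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, *Harmonically confined long-ranged interacting gas in the presence of a hard wall*, arXiv:2107.00524.
2. S. Agarwal, A. Dhar, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, *Harmonically confined particles with long-range repulsive interactions*, Phys. Rev. Lett. **123** (2019) 100603.
3. R. L. Frank, *Minimizers for a one-dimensional interaction energy*, arXiv:2109.08929.
4. D. S. Dean and S. N. Majumdar, *Large deviations of extreme eigenvalues of random matrices*, Phys. Rev. Lett. **97** (2006) 160201.
5. A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit and G. Schehr, *Exact extremal statistics in the classical 1D Coulomb gas*, Phys. Rev. Lett. **119** (2017) 060601.
6. S.-S. Byun, Y.-W. Lee and E. Yoo, *Confinement transitions in half-space constrained Riesz gases*, arXiv:2608.11813.
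7. R. L. Frank, P. Ivanisvili and C. Torres-Latorre, *Minimizers for Coulomb gases constrained to a halfspace*, arXiv:2606.20484.
8. Y. Li and Q. Wang, *Wall pressure and confinement transitions in Riesz gases*, arXiv:2612.48113.
9. A. J. Bernoff and C. M. Topaz, *A primer of swarm equilibria*, arXiv:1008.0881.
10. R. C. Fetecau and M. Kovacic, *Swarm equilibria in domains with boundaries*, arXiv:1608.05068.
11. J. H. M. Evers and T. Kolokolnikov, *Metastable states for an aggregation model with noise*, arXiv:1604.00735.
12. M. Herrmann, B. Niethammer and J. J. L. Velázquez, *Rate-independent dynamics and Kramers-type phase transitions in nonlocal Fokker–Planck equations with dynamical control*, arXiv:1212.3128.
13. G. Di Gesù and M. Mariani, *Full metastable asymptotic of the Fisher information*, arXiv:1605.08794.
14. D. Balagué, J. A. Carrillo, T. Laurent and G. Raoul, *Dimensionality of local minimizers of the interaction energy*, Arch. Ration. Mech. Anal. **209** (2013) 1055.
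15. J. A. Carrillo and R. Shu, *From radial symmetry to fractal behavior of aggregation equilibria for repulsive–attractive potentials*, Calc. Var. Partial Differential Equations **62** (2023) 28.
16. D. Benko, P. Dragnev and R. Orive, *On point-mass Riesz external fields on the real axis*, arXiv:1905.03618.
17. S. B. Damelin and R. Shu, *A family of nonlocal energies whose minimizers are supported on two intervals*, arXiv:2510.11662.
18. N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.
19. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
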